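# How much harder is online routing and searching than its two parts?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A search team must find a target hidden at one of $\lambda$ vertices of an undirected road network. At most $k$ edges are blocked, and each blockage is disclosed only when one of its ends is visited. The optimal deterministic competitive ratio over all networks is known to be additive in $k$ and $\lambda$. We ask whether the two uncertainties also add up on each individual network. For a given network and a known bound $k$, let $\sigma$, $\tau$ and $\rho$ be the optimal deterministic ratios when the team is told the blockages, the target, or neither. We show that no function of $\sigma$ and $\tau$ bounds $\rho$: there are series-parallel networks with $\sigma\le 3$, $\tau=1$ and $\rho\ge\min\{\lambda,\sqrt{k}/2\}$. We then prove $\rho=O(\sigma+\min\{k,\lambda\tau,\tau\sqrt{k\sigma}\})$ on every network, so the worst value of $\rho/(\sigma\tau)$ is $\Theta(\min\{\lambda,\sqrt k\})$. For networks in which deleting any $k\ge2$ edges increases offline costs by at most a factor $k^c$, with $c\ge1$ fixed, we show that the worst value of $\rho/(\sigma+\tau)$ is $\Theta(\min\{\lambda,\sqrt{k\log k}\})$.

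**Keywords** Competitive analysis · Online blocked edges · Search ratio · Canadian traveler problem

## 1 Introduction

A team sent into a damaged road network may know neither where its target is nor which roads are passable. Shiri and Tozan (2022) modeled this situation as the *Online Routing and Searching Problem with $k$ blocked edges* ($k$-ORSP).

A *network* consists of a finite connected undirected graph $G=(V,E)$ with non-negative edge costs, a source $v_s$, and a set $V^t\subseteq V\setminus\{v_s\}$ of $\lambda$ potential targets with search costs $s_v\ge0$. A set $B\subseteq E$ is *admissible* if $|B|\le k$ and $G-B$ is connected. An adversary chooses an admissible set $B$ of blocked edges and a target $v_*\in V^t$. A search-and-detection team (SDT) starts at $v_s$ and learns that an edge is blocked when it visits one of its ends. It pays for traveling and searching until it has searched $v_*$.

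For $D\subseteq E$, let $d_D$ denote distance in $G-D$, and let $o_D(v)=d_D(v_s,v)+s_v$ be the *operational cost* of $v$. The offline optimum is $o_B(v_*)$. The competitive ratio of a solution is the worst ratio of its cost to this optimum. We assume that $k\ge1$ and that $o_\emptyset(v)>0$ for all $v\in V^t$. Logarithms are to base 2.

Shiri and Tozan proved that the optimal deterministic ratio over all networks is
$$2(k+\lambda)-1=(2\lambda-1)+(2k+1)-1 .$$
Here $2\lambda-1$ is the worst-case ratio when only the target is unknown, and $2k+1$ is the worst-case ratio when only the blockages are unknown. An SDT, however, operates on one particular network, where both ratios may be far smaller. If each uncertainty is cheap on that network, must their combination be cheap too?

To make this precise, we fix the network and $k$ and define the three ratios in Table 1.

**Table 1** Optimal deterministic competitive ratios of a fixed network

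| Notation | Told to the SDT in advance | Remaining problem |
|---|---|---|
| $\sigma$ | the set $B$ | searching $G-B$, for the worst admissible $B$ |
| $\tau$ | the vertex $v_*$ | routing to $v_*$ under online blockages, for the worst $v_*\in V^t$ |
| $\rho$ | neither | the $k$-ORSP |

In all three cases the SDT knows the network and the bound $k$, and computation is unrestricted. The optima are attained, because the SDT may be assumed to use a cheapest explored path between consecutive first visits or searches. Clearly $\rho\ge\max\{\sigma,\tau\}$ and $\sigma,\tau\ge1$.

The identity above suggests that $\rho=O(\sigma+\tau)$. A more cautious guess is $\rho=O(\sigma\tau)$, which allows a factor $\tau$ on every leg of a good search route. We show that both guesses are false and measure by how much.

Sec. 1.1 reviews related work and Sec. 1.2 states our contributions. Sec. 2 treats general networks. Sec. 3 treats networks in which blockages cannot cause arbitrarily long detours. Sec. 4 collects the bounds and Sec. 5 lists open questions.

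### 1.1 Previous Studies

The ratios $\tau$ and $\sigma$ belong to two separate lines of research. We know of no earlier bound on $\rho$ in terms of both.

#### 1.1.1 Routing to a known target

Routing under online blockages is the Canadian Traveler Problem of Papadimitriou and Yannakakis (1991). Westphal (2008) showed that $\tau\le 2k+1$ by retreating after every blockage, and that $k+1$ parallel paths make this bound tight. We use both ideas. Better bounds hold on special networks. The ratio is at most 9 on unit-weighted outerplanar graphs (Beaudou et al. 2024), and its worst value on unit-weighted solid grids is $\Theta(\sqrt k)$ (Bergé et al. 2026). The square root in the grid result comes from the geometry of a single-target problem, whereas ours occurs even when $\tau=1$.

Tours under online blockages were studied by Zhang et al. (2015) and by Hahn and Xefteris (2023). Like them, we make use of a tour computed before any blockage is known.

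#### 1.1.2 Searching for an unknown target

The optimal search ratio of a fixed graph was studied by Koutsoupias et al. (1996) and Ausiello et al. (2000); see also Angelopoulos and Lidbetter (2020). Fleischer et al. (2008) compared a searcher in an unknown environment with the best searcher who knows it. This is the closest precedent for our comparison of $\rho$ with $\sigma$. We take the method of doubling the search radius from these works.

Baligács et al. (2026) gave a constant-competitive algorithm for exploring an unknown graph. Their benchmark visits every vertex, whereas ours may ignore almost all intersections, so their result does not bound $\rho/\sigma$. Measuring advance information by its effect on competitive ratios follows Jaillet and Wagner (2006).

### 1.2 Our Contributions

We construct series-parallel networks on which routing is optimal and searching is 3-competitive, yet $\rho\ge\min\{\lambda,\sqrt k/2\}$ (Corollary 2.1). We then give a solution with ratio
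$$O\big(\sigma+\min\{k,\ \lambda\tau,\ \tau\sqrt{k\sigma}\}\big)$$
on every network (Theorem 2.1). Since $\sigma\le2\lambda-1$, this is always $O(k+\lambda)$. When $\sigma$ and $\tau$ are bounded, it improves that guarantee to the optimal order $\min\{\lambda,\sqrt k\}$. The two results determine the worst value of $\rho/(\sigma\tau)$ up to a constant factor (Corollary 2.2).

For networks in which deleting any $k$ edges multiplies operational costs by at most $\Delta$, a second solution has ratio $O(\sigma+\sqrt{k\sigma\tau\log(2\Delta)})$ (Theorem 3.1). The logarithm cannot be dropped. For $\Delta=k^c$ with $c\ge1$ fixed, the worst value of $\rho/(\sigma+\tau)$ is $\Theta(\min\{\lambda,\sqrt{k\log k}\})$ (Corollary 3.2). Without the restriction on detours, our bounds on this last quantity do not match.

## 2 Deterministic online solutions on general networks

We first derive the lower bound and then present the solution.

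### 2.1 Lower bounds

**Definition 2.1** A *bundle of cost $x$ from $u$ to $w$* consists of $k+1$ paths $u-q-w$, each with its own new middle vertex $q$. The edge $uq$ costs $x$ and the edge $qw$ costs $0$.

Let $b\ge1$ and $0<x_1\le\dots\le x_n\le b$. The *hub network* has a source $v_s$, a hub $h$, and potential targets $v_1,\dots,v_n$ of search cost $0$. It contains a bundle of cost $1$ from $v_s$ to $h$ and, for each $i$:

- a bundle of cost $b$ from $v_i$ to $v_s$;
- a bundle of cost $x_i$ from $v_i$ to $h$;
- a single edge $v_ih$ of cost $0$.

This graph is simple and is series-parallel with terminals $v_s$ and $h$.

**Lemma 2.1** *In the hub network, $1\le o_D(v_i)\le b$ whenever $|D|\le k$. Moreover,*
$$\tau\le b,\qquad \sigma\le 1+2\max_i\frac{x_1+\dots+x_i}{\max\{1,x_i\}},\qquad \rho\ge\min\{k\min\{1,x_1\},\ nb\}.$$

**Proof** After $k$ deletions every bundle still has an intact path, which gives the first claim.

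Suppose that the SDT is told that $v_*=v_i$. From $v_s$ it can inspect the bundle between $v_i$ and $v_s$ at no cost. It then takes an intact path of cost $b$, so $\tau\le b$.

Suppose that the SDT is told $B$. It goes to $h$ at cost $1$ and searches, at no cost, every $v_i$ whose edge $v_ih$ is open. It visits the others in order of index by round trips from $h$. Such a $v_i$ is found at cost at most $1+2(x_1+\dots+x_i)$, and $o_B(v_i)\ge\max\{1,x_i\}$. This proves the bound on $\sigma$.

Finally, suppose that the SDT is told nothing. Whenever it first visits a neighbor of $h$, the adversary blocks the edge from that neighbor to $h$. The adversary stops when the SDT reaches its $(k+1)$-st neighbor of $h$ or its $n$-th potential target. The edge disclosed at that moment and all remaining edges are left open. The resulting set $B$ is admissible.

Until the adversary stops, the SDT cannot visit $h$. Each new potential target therefore costs at least $b$, and each new neighbor of $h$ costs at least $\min\{1,x_1\}$. At the stopping time, the SDT has paid at least the claimed amount, and some unsearched $v_i$ has an open edge to $h$. The adversary sets $v_*=v_i$, and $o_B(v_*)=1$. □

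**Corollary 2.1** *For all integers $\lambda\ge p\ge1$ and every real $b\ge1$, some hub network with at most $\lambda$ potential targets has*
$$\sigma\le2p+1,\qquad \tau\le b,\qquad \rho\ge\min\{k,\ \lambda b,\ \tfrac12\sqrt{kpb}\}.$$
*In particular, $\sigma\le3$, $\tau=1$ and $\rho\ge\min\{\lambda,\sqrt k/2\}$ can hold together.*

**Proof** If $k\le pb$, take $n=p$ and all $x_i=1$, which gives $\rho\ge k$. Otherwise take $n=\min\{\lambda,\lfloor\sqrt{kp/b}\rfloor\}\ge p$ and all $x_i=p/n\le 1$. Then $kx_1\ge\sqrt{kpb}$ and $nb\ge\min\{\lambda b,\frac12\sqrt{kpb}\}$. □

### 2.2 The Probe-and-Sweep solution

We use $\sigma$ only through the following lemma.

**Lemma 2.2** *Let $R,x>0$.*

*(a) For admissible $B$, some walk from $v_s$ in $G-B$ searches every $v$ with $o_B(v)\le R$ at total cost at most $\sigma R$.*

*(b) Let $|D|\le k$, where $D$ need not be admissible. If the members of $J\subseteq V^t$ have $o_D(v)\le R$ and are pairwise at least $x$ apart in $G-D$, then $|J|\le1+\sigma R/x$.*

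**Proof** For (a), follow an optimal solution that knows $B$, assuming that no search succeeds. It searches each $v$ at cost at most $\sigma o_B(v)$.

For (b), as long as $G-D$ is disconnected, restore an edge joining two components. This changes no distance inside a component, so we may assume that $D$ is admissible. The walk in (a) pays at least $x$ between consecutive first visits to members of $J$. □

**Phases.** Our solutions run in phases of radius $r=r_0,2r_0,4r_0,\dots$, where $r_0=\min_v o_\emptyset(v)$. A phase starts and ends at $v_s$, ignores earlier phases, and searches every $v$ with $o_B(v)\le r$. If each phase costs at most $Kr$, the competitive ratio is at most $4K$.

From now on we consider one phase, run to completion, and rescale so that $r=1$. Let
$$T=\{v\in V^t:o_\emptyset(v)\le1\}.$$
Let $F$ be the set of blockages disclosed so far in the phase, and fix a parameter $\delta\in(0,1]$.

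By Lemma 2.2(a), the search costs in $T$ sum to at most $\sigma$, and $G$ has a tree of cost at most $\sigma$ containing $T$. Let $W$ be a depth-first traversal of this tree. The *position* of $v\in T$ is its first occurrence on $W$. Group the members of $T$ according to the interval $[j\delta,(j+1)\delta)$ that contains the length of $W$ up to their position. The *section* of a group is the part of $W$ between its first and last positions, and has length at most $\delta$.

Blocked edges occur at most $2k$ times on $W$. They therefore cut the sections into at most $1+2\sigma/\delta+2k$ open *pieces*.

**Definition 2.2** A *sweep of radius $\gamma\in\{\delta,3\delta\}$ at $x$* repeats the following *trip* while some unsearched $v\in T$ has $d_F(x,v)\le\gamma$. The SDT follows a cheapest path to $v$ in $G-F$, and retreats to $x$ if a blockage stops it. If it reaches $v$, it walks along the section from the position of $v$ in both directions as far as possible. It searches all unsearched members of the group positioned on that piece, and returns to $x$.

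**Definition 2.3** A *probe of $v\in T$* starts at $v_s$ and follows a fresh run of an optimal solution for the known target $v$. It stops on reaching $v$, or just before the traveling cost of that run would exceed $5\tau$. The SDT performs a sweep at every vertex of this walk and then retraces the walk to $v_s$. The *trace* of the probe is the vertex set of the walk, excluding the trips. Sweeps have radius $\delta$ unless stated otherwise.

**Lemma 2.3** *Consider a completed probe of $v$ with trace $X$ and sweep radius $\gamma$. Let $H$ be the set of blocked edges with an end in $X$. Statements (a)–(c) hold at every later time in the phase.*

*(a) Every unsearched $u\in T$ has $d_F(x,u)>\gamma$ for all $x\in X$.*

*(b) Either $v\in X$ and $v$ is searched, or $d_H(v_s,v)>4$.*

*(c) Every unsearched $u\in T$ with $d_F(v_s,u)\le3$ has $d_F(u,v)>\delta$.*

*Moreover, a phase consisting of $N$ probes and any number of sweeps costs at most $10\tau N+32k\delta+17\sigma$.*

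**Proof** Statement (a) is the stopping rule of the sweeps, and it persists because $F$ only grows.

For (b), if $v\in X$, then $v$ is searched by (a). Otherwise, consider the instance whose blocked set is exactly $H$, which is admissible. The solution for $v$ makes the same observations and the same moves there, so it pays more than $5\tau$. Hence $o_H(v)>5$, while $s_v\le1$.

Statement (c) follows from (a) if $v\in X$. Otherwise it follows from (b), because $H\subseteq F$.

For the cost, every trip discloses a new blockage or finishes a new piece. There are thus at most $4k+2\sigma/\delta$ trips, each of length at most $2\gamma+2\delta\le8\delta$. Searching costs at most $\sigma$ in total, and each probe adds at most $10\tau$. □

**Algorithm 1: one phase of Probe-and-Sweep**

1. Sweep at $v_s$ with radius $\delta$.
2. **While** some unsearched $v\in T$ has $d_F(v_s,v)\le1$, probe such a vertex $v$.

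By Lemma 2.3(b), no vertex is probed twice. At termination, every $v$ with $o_B(v)\le1$ has been searched.

The probed vertices are pairwise more than $\delta$ apart. We cannot yet count them with Lemma 2.2, because the blockages may have moved them arbitrarily far from the source. The next proof brings each distant vertex back by restoring one edge, and shows that the vertices stay separated.

**Lemma 2.4** *Algorithm 1 makes at most $22\sigma\tau/\delta$ probes.*

**Proof** Let $v_1,\dots,v_N$ be the probed vertices in order, with sets $X_i$ and $H_i$ as in Lemma 2.3. Let $F_i$ be the set of blockages known when probe $i$ begins, and let $F$ now denote the final set. Choose a path $P_i$ of length at most $1$ from $v_s$ to $v_i$ in $G-F_i$.

By Lemma 2.3(c), the $v_i$ are pairwise more than $\delta$ apart in $G-F$. Every vertex visited in the phase is within $L=5\tau+2$ of $v_s$ in $G-F$. Call $i$ *distant* if $d_F(v_s,v_i)>L+3$. By Lemma 2.2(b), at most $1+\sigma(L+4)/\delta$ indices are not distant.

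For distant $i$, the path $P_i$ contains an edge of $F$. Let $e_i=y_iz_i$ be the last such edge, with $z_i$ on the side of $v_i$. Then $d_F(z_i,v_i)\le1$, so $d_F(v_s,z_i)>L+2$ and $z_i$ was not visited. Since $e_i$ was disclosed, $y_i$ was visited. For distant $i<j$, Lemma 2.3(b) gives $d_{F_j}(v_s,v_i)>4$, and hence $d_F(v_i,v_j)>3$. Consequently:

> $(*)$ In $G-F$, the set $\{z_i,v_i\}$ is more than $1$ away from every $y_l$, and from $\{z_l,v_l\}$ for every $l\ne i$. Here $i$ and $l$ range over distant indices.

Let $D$ be obtained from $F$ by removing all the edges $e_i$. Then $o_D(v_i)\le L+2$ for distant $i$. We claim that $d_D(v_i,v_j)>\delta$ for distant $i<j$.

Suppose instead that $G-D$ has a simple path $Q$ of length at most $\delta$ from $v_i$ to $v_j$. The restored edges split $Q$ into subpaths of $G-F$, each of length at most $1$. By $(*)$, the first subpath ends at $z_i$ and the last starts at $z_j$. Also by $(*)$, no subpath can have an end at $z_l$ for $l\notin\{i,j\}$. Thus $Q$ has the form
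$$v_i\leadsto z_i-y_i\leadsto y_j-z_j\leadsto v_j ,$$
and its only edges in $F$ are $e_i$ and $e_j$.

Since $e_j$ lies on $P_j$, it is not in $F_j$. Hence $d_{F_j}(y_i,v_j)\le\delta$. The vertex $v_j$ is unsearched when probe $j$ begins, so Lemma 2.3(a) gives $y_i\notin X_i$. As $z_i$ was never visited, $e_i\notin H_i$. Since $H_i\subseteq F_j$, both $Q$ and $P_j$ avoid $H_i$. Therefore $d_{H_i}(v_s,v_i)\le1+\delta$, which contradicts Lemma 2.3(b).

By the claim and Lemma 2.2(b), at most $1+\sigma(L+2)/\delta$ indices are distant. Altogether,
$$N\le2+\sigma(10\tau+10)/\delta\le22\sigma\tau/\delta .\qquad\square$$

**Theorem 2.1** *On every network, $\rho=O\big(\sigma+\min\{k,\lambda\tau,\tau\sqrt{k\sigma}\}\big)$.*

**Proof** If each phase has at most $N$ probes, Probe-and-Sweep has ratio $O(\sigma+k\delta+\tau N)$. We consider three choices of $\delta$.

- With $\delta=1$, the first sweep leaves nothing to probe, and the ratio is $O(\sigma+k)$.
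- With $\delta=1/k$, the bound $N\le\lambda$ gives $O(\sigma+\lambda\tau)$.
- With $\delta=\tau\sqrt{\sigma/k}$, Lemma 2.4 gives $O(\sigma+\tau\sqrt{k\sigma})$. If this value of $\delta$ exceeds $1$, then $k<\tau\sqrt{k\sigma}$ and the first choice suffices. □

**Corollary 2.2** *Over all networks with at most $\lambda$ potential targets, the supremum of $\rho/(\sigma\tau)$ is $\Theta(\min\{\lambda,\sqrt k\})$.*

**Proof** Combine Theorem 2.1 with the case $p=b=1$ of Corollary 2.1. □

## 3 Deterministic online solutions on resilient networks

The square-root terms in Corollary 2.1 and Theorem 2.1 differ by a factor of order $\sqrt\tau$. This gap matters when $\rho$ is compared with $\sigma+\tau$. We now sharpen both sides under a bound on detours.

**Definition 3.1** For $\Delta\ge1$, a network is *$\Delta$-resilient* if $o_D(v)\le\Delta\,o_\emptyset(v)$ for every $v\in V^t$ and every $D\subseteq E$ with $|D|\le k$, admissible or not.

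For example, a $(k+1)$-edge-connected network with unit edge costs is $|V|$-resilient. By Lemma 2.1, hub networks are $b$-resilient.

### 3.1 Lower bounds

Bundles whose costs grow geometrically add little to $\sigma$, although each of their targets still costs the uninformed SDT $b$.

**Lemma 3.1** *For all integers $\lambda,p\ge1$ and every real $b\ge1$, some $b$-resilient hub network with at most $\lambda$ potential targets has*
$$\sigma\le4p+1,\qquad\tau\le b,\qquad\rho\ge\min\{k,\ \lambda b,\ \tfrac12pb\log(2b)\}.$$

**Proof** Take $n=\min\{\lambda,p(1+\lfloor\log b\rfloor)\}$ and $x_i=2^{\lfloor(i-1)/p\rfloor}$. Then $1\le x_i\le b$ and $x_1+\dots+x_i\le2px_i$. Apply Lemma 2.1. □

**Corollary 3.1** *Let $k\ge2$ and $g=\min\{\lambda,\sqrt{k\log k}\}$. Some $k$-resilient series-parallel network with at most $\lambda$ potential targets has $\rho\ge g(\sigma+\tau)/80$.*

**Proof** Take $b=k/g$ and $p=\lceil b\rceil$. Then $1\le\sqrt{k/\log k}\le b\le k$. It follows that $\lambda b\ge k$, $pb\ge k/\log k$ and $2b\ge k^{1/4}$. Lemma 3.1 gives $\rho\ge k/8$ and $\sigma+\tau\le10b$. □

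### 3.2 The Fenced Probe-and-Sweep solution

Algorithm 1 probes in an arbitrary order. It may therefore deal with many targets lying behind a bottleneck before it tests the bottleneck itself. Our second solution first imagines small sets of blockages that would separate the targets, and uses them to choose the order.

We keep the phase notation of Sec. 2.2 and assume that the network is $\Delta$-resilient. Put
$$\Lambda=\lceil\log(2\Delta)\rceil,\qquad \eta=\delta/4,\qquad m=\lfloor222\sigma\Lambda/\delta\rfloor+1,\qquad\kappa=\frac{k}{2m}.$$

**Definition 3.2** The *cell* of $v$ with respect to $D\subseteq E$ is $A(v,D)=\{u\in V:d_D(v,u)\le\eta\}$. A *fencing* consists of a set $S\subseteq T$ and a *fence* $C_v\subseteq E$ for each $v\in S$, such that the cells $A(v,C_v)$ are pairwise disjoint. Its *value* is $\sum_{v\in S}(\kappa-|C_v|)$.

Cells are determined locally. If $D'\subseteq D$ contains every edge of $D$ with an end in $A(v,D)$, then
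$$A(v,D')=A(v,D).\tag{1}$$
Indeed, on a path of length at most $\eta$ from $v$, the first edge of $D$ has an end in $A(v,D)$.

**Algorithm 2: one phase of Fenced Probe-and-Sweep**

1. Choose a fencing $(S,(C_v))$ of maximum value. At any time, call $A(v,C_v\cup F)$ *active* if $v\in S$ is unsearched.
2. **While** some active cell is within distance $2$ of $v_s$ in $G-F$:
   - choose a path from $v_s$ in $G-F$, of length at most $2$, whose last vertex lies in an active cell and whose other vertices do not;
   - probe the member of $S$ to which that cell belongs.
3. Repeat all probes of step 2 with sweep radius $3\delta$.
4. Run Algorithm 1, keeping the current $F$ and the record of searched vertices.

By maximality, $|C_v|\le\kappa$ for every $v\in S$. A vertex selected in step 2 has $d_F(v_s,v)\le2+\eta\le3$, so by Lemma 2.3(b) it is selected only once. Step 3 reproduces the traces of step 2. Step 4 guarantees that the phase searches every $v$ with $o_B(v)\le1$.

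We first bound the work left for step 4.

**Lemma 3.2** *Step 4 makes at most $4m$ probes.*

**Proof** Let $U$ be the set of vertices probed in step 4. By Lemma 2.3(c), they are pairwise more than $\delta$ apart in $G-B$. We also have $d_B(u,v)>\delta$ for all $u\in U$ and $v\in S$, by one of two arguments.

- If $v$ was searched in step 2, it is within $2\delta$ of some trace vertex $x$ of that step in $G-B$. Since $u$ is unsearched after step 3, $d_B(x,u)>3\delta$.
- Otherwise $d_F(v_s,v)>2$ from the end of step 2 onward, while $d_F(v_s,u)\le1$ when $u$ is selected.

Put $C_u=\emptyset$ for $u\in U$. The cells $A(w,C_w\cup B)$ for $w\in S\cup U$ are then pairwise disjoint. Add to each $C_w$ the edges of $B$ with an end in this cell. By (1), the result is a fencing on $S\cup U$.

Each edge of $B$ is added to at most two fences. The new value therefore exceeds the old one by at least $\kappa|U|-2k$. Maximality gives $|U|\le2k/\kappa=4m$. □

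For step 2, we need a bound on the number of separated targets that can be reached without passing near one another. This is the only place where resilience is used.

**Lemma 3.3** *Let $|D|\le k$, and let the members of $Z\subseteq T$ be pairwise more than $2$ apart in $G-D$. Put $O_z=\{u:d_D(z,u)\le1\}$. Suppose that for each $z\in Z$ there is a walk $R_z$ in $G$ from $v_s$ to $z$, of length at most $4$, that avoids $O_{z'}$ for all other $z'\in Z$. Then $|Z|\le32\sigma\Lambda$.*

**Proof** Assume $|Z|\ge2$, and let $f(z)$ be a nearest other member of $Z$ in $G-D$. Resilience gives $d_D(z,f(z))\le2\Delta$.

Color the members of $Z$ red or blue, independently and uniformly. Each $z$ is red with $f(z)$ blue with probability $1/4$. Hence some $J\subseteq Z$ has $|J|\ge|Z|/4$ and $f(J)\cap J=\emptyset$.

Let $Y$ be the set of vertices on the walks $R_z$ with $z\in Z\setminus J$. Remove the edges of these walks from $D$ to obtain $D'$. For $z\in J$, put $a_z=d_D(z,Y)$. The set $Y$ avoids $O_z$ and contains $f(z)$, so
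$$1<a_z\le d_D(z,f(z))\le2\Delta,\qquad o_{D'}(z)\le a_z+5 .$$

A path in $G-D'$ from $z$ to another member of $J$ either lies in $G-D$, or reaches $Y$ before it uses a restored edge. In both cases its length is at least $a_z$.

For $t=0,\dots,\Lambda-1$, the members of $J$ with $2^t<a_z\le2^{t+1}$ are therefore pairwise at least $2^t$ apart in $G-D'$, and have $o_{D'}(z)\le7\cdot2^t$. By Lemma 2.2(b), there are at most $1+7\sigma\le8\sigma$ of them. Thus $|J|\le8\sigma\Lambda$. □

**Lemma 3.4** *Step 2 makes fewer than $4m$ probes.*

**Proof** Suppose that it probes $v_1,\dots,v_M$ in this order, with $M\ge4m$. Let $F_i$ be the set of known blockages when $v_i$ is selected, and let $P_i$ be the path chosen then. Put $A_i=A(v_i,C_{v_i}\cup B)$. These cells are pairwise disjoint, and $A_i\subseteq A(v_i,C_{v_i}\cup F)$ at all times.

*Each $v_i$ is reached by a short walk that meets few cells.* Extend $P_i$ to $v_i$ inside the active cell in which it ends. This gives a walk $Q_i$ of length at most $3$. The extension meets no $A_j$ with $j\ne i$. For $j>i$, the cell of $v_j$ is still active, so $P_i$ avoids $A_j$.

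For $j<l<i$, Lemma 2.3(c) gives $d_{F_i}(v_j,v_l)\ge d_{F_l}(v_j,v_l)>\delta$. Since $P_i$ lies in $G-F_i$, a vertex of $P_i$ in $A_j$ and one in $A_l$ are more than $\delta-2\eta=\delta/2$ apart along $P_i$. Thus $P_i$ meets at most $1+4/\delta$ earlier cells, and $Q_i$ meets at most $6/\delta$ of the cells $A_1,\dots,A_M$.

*At most $k$ edges suffice to separate $m$ of the cells.* Let $D_i$ be the set of edges of $C_{v_i}\cup B$ with an end in $A_i$. By (1), $A(v_i,D_i)=A_i$. Since the cells are disjoint, $\sum_i|D_i\cap B|\le2k$. Let $I$ consist of the $m$ indices with the smallest values of $|D_i\cap B|$, and put $D=\bigcup_{i\in I}D_i$. Then
$$|D|\le 2km/M+m\kappa\le k .$$

*A few walks pass near all of these cells.* Let $Z$ be a maximal subset of $\{v_i:i\in I\}$ whose members are pairwise more than $2$ apart in $G-D$. The balls $O_z=\{u:d_D(z,u)\le1\}$ for $z\in Z$ are disjoint.

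Choose a prefix of each $Q_i$ with $i\in I$, possibly just $v_s$, so that the prefixes together meet every $O_z$. The full walks are one such choice. Take a choice with the fewest edge traversals in total, and let $w$ be the number of prefixes containing an edge.

By minimality, the last vertex of each of these $w$ prefixes lies in a ball met neither by the rest of that prefix nor by any other prefix. These $w$ balls are distinct. Extend each prefix inside its ball to the center. The extended walks have length at most $4$, and each avoids the other $w-1$ balls. Lemma 3.3, applied to these centers, gives $w\le32\sigma\Lambda$.

*Counting the cells.* The prefixes meet at most $1+6w/\delta$ of the cells $A_i$. Remove their edges from $D$ to obtain $D'$.

In $G-D$, every $v_i$ with $i\in I$ is within $2$ of some $z\in Z$, which is within $1$ of a prefix. The prefix has length at most $3$ and $s_{v_i}\le1$, so $o_{D'}(v_i)\le7$.

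If $i\in I$ and no prefix meets $A_i$, then $D_i\subseteq D'$, so $A(v_i,D')\subseteq A_i$. The corresponding vertices $v_i$ are therefore pairwise more than $\eta$ apart in $G-D'$. By Lemma 2.2(b), there are at most $1+28\sigma/\delta$ of them. Altogether,
$$m\le2+\frac{192\sigma\Lambda}{\delta}+\frac{28\sigma}{\delta}\le\frac{222\sigma\Lambda}{\delta},$$
which contradicts the definition of $m$. □

**Theorem 3.1** *On every $\Delta$-resilient network, $\rho=O\big(\sigma+\sqrt{k\sigma\tau\log(2\Delta)}\big)$.*

**Proof** By Lemmas 3.2 and 3.4, a phase of Algorithm 2 has at most $12m$ probes, including the repetitions in step 3. By Lemma 2.3, the competitive ratio is $O(\sigma+k\delta+\sigma\tau\Lambda/\delta)$. Take $\delta=\sqrt{\sigma\tau\Lambda/k}$ if this is at most $1$. Otherwise $k<\sqrt{k\sigma\tau\Lambda}$, and Theorem 2.1 gives the result. □

**Corollary 3.2** *Fix $c\ge1$ and let $k\ge2$. Over all $k^c$-resilient networks with at most $\lambda$ potential targets, the supremum of $\rho/(\sigma+\tau)$ is $\Theta(\min\{\lambda,\sqrt{k\log k}\})$, with constants depending only on $c$.*

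**Proof** The lower bound is Corollary 3.1. Theorem 2.1 gives the upper bound $O(\lambda)$. Theorem 3.1 and the inequality $\sqrt{\sigma\tau}\le\sigma+\tau$ give $O(\sqrt{k\log k})$. □

## 4 Summary of competitive analysis results

Table 2 lists lower bounds (LB) and upper bounds (UB), up to constant factors, for $k\ge2$ and at most $\lambda$ potential targets. All lower bounds hold on series-parallel networks.

**Table 2** Summary of results for deterministic solutions

| Networks | Worst value of | LB | UB |
|---|---|---|---|
| $\sigma\le3$ and $\tau=1$ | $\rho$ | $\min\{\lambda,\sqrt k\}$ | $\min\{\lambda,\sqrt k\}$ |
| All | $\rho/(\sigma\tau)$ | $\min\{\lambda,\sqrt k\}$ | $\min\{\lambda,\sqrt k\}$ |
| $k^c$-resilient, $c\ge1$ fixed | $\rho/(\sigma+\tau)$ | $\min\{\lambda,\sqrt{k\log k}\}$ | $\min\{\lambda,\sqrt{k\log k}\}$ |
| All | $\rho/(\sigma+\tau)$ | $\min\{\lambda,\sqrt{k\log k}\}$ | $\min\{\lambda,k^{2/3}\}$ |

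For the upper bound in the last row, put $\mu=\sigma+\tau$. Theorem 2.1 gives $\rho/\mu=O(1+\min\{\lambda,k/\mu,\sqrt{k\mu}\})$, and $\min\{k/\mu,\sqrt{k\mu}\}\le k^{2/3}$.

## 5 Conclusions and future research

The additive worst-case ratio of the $k$-ORSP does not carry over to individual networks. A report of the blockages and a report of the target's location may each be enough for a constant ratio, while a deterministic SDT with neither loses a factor of order $\min\{\lambda,\sqrt k\}$. Probe-and-Sweep shows that on such networks the loss is never of larger order.

The last row of Table 2 remains open: we do not know whether $\rho=O((\sigma+\tau)\sqrt{k\log k})$ holds without resilience. The corresponding questions for randomized solutions are also not settled here. A random path through a bundle avoids most blockages unless the adversary spends a large part of its budget on that bundle, so our lower-bound argument does not extend to them.
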